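# How Many Specifications Can Be Searched in a Partially Linear Model? Sharp Limits for Gaussian Critical Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang (2021) shows that a Gaussian sup-*t* critical value corrects for a search over a fixed number $p$ of series specifications in a partially linear model, when the number of terms is proportional to the sample size $n$. We find how fast $p$ may grow. Suppose that the errors have bounded conditional fourth moments, the approximation errors are polynomially small, and the variance estimators are uniformly consistent at logarithmic rates. Then simultaneous coverage converges to the nominal level, uniformly over error laws and candidate sets, if and only if $p=o(n\log n)$. It converges for every fixed error law and all candidate sets if and only if $p$ is bounded by a power of $n$. A search over one number of terms is therefore always covered. A search over the lengths of two lists of terms is covered when the product of their ranges is $o(n^2)$, and can have arbitrarily low coverage when both ranges are proportional to $n$. With $2<q<4$ moments the uniform threshold is $n^{q/2-1}\log n$, and with more than four there is no polynomial threshold.

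*Keywords:* Partially linear model, Many regressors, Specification search, Gaussian approximation, Lower bounds.

*JEL classification:* C12, C14.

## 1 Introduction

The subject of this paper is inference on $\theta_0$ in the model
$$y_i=\theta_0w_i+g_0(x_i)+\varepsilon_i,\qquad w_i=h_0(x_i)+v_i,\qquad E(\varepsilon_i|w_i,x_i)=E(v_i|x_i)=0. \tag{1.1}$$
A researcher tries $p$ sets of series terms for $g_0$, obtains estimates $\hat\theta_1,\dots,\hat\theta_p$, and reports one of them. To account for the search, Kang (2021) replaces the normal critical value by a quantile $\hat c_{1-\alpha}$ of the largest absolute coordinate of a Gaussian vector that has the estimated correlations of the *t*-statistics. His Theorem 5.1 gives
$$\mathrm{CP}_n\equiv P\Big(\theta_0\in\big[\hat\theta_k\pm\hat c_{1-\alpha}(\hat V_k/n)^{1/2}\big]\ \text{ for all }k\le p\Big)\to1-\alpha \tag{1.2}$$
under four conditional moments, with numbers of terms proportional to $n$. His results for nonparametric regression let $p$ grow, but this theorem holds $p$ fixed.

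We determine how far (1.2) extends. The table gives the answer when both errors have $q$ moments and the largest model may have a number of terms proportional to $n$. It assumes polynomially small approximation errors and uniformly consistent variance estimators (Assumptions 2.1–2.3). All entries refer to the worst candidate set of size at most $p$.

| Moments | (1.2) holds uniformly over error laws | (1.2) holds for each fixed law |
|---|---|---|
| $2<q<4$ | iff $p=o(n^{q/2-1}\log n)$ | can fail if $p\ne O(n^{q/2-1}\log n)$ |
| $q=4$ | iff $p=o(n\log n)$ | iff $p=n^{O(1)}$ |
| $q>4$ | whenever $\log p\le n^{o(1)}$ | whenever $\log p\le n^{o(1)}$ |

The order $n\log n$ arises as follows. With four moments, the largest $|v_i|$ and the largest $|\varepsilon_j|$ can both be of order $n^{1/4}$. They belong to different observations and are normally harmless. However, a control that ties observations $i$ and $j$ together puts $v_i\varepsilon_j/\sqrt n$ into the *t*-statistic, and this is of order one. A specification with $K$ controls can tie $K$ pairs, so a search finds the right pair once $pK\asymp n^2$. The Gaussian critical value stays bounded during such a search as long as $K\lesssim n/\log n$. This gives the counterexample. For the converse, Sudakov's inequality shows that any candidate set that ties pairs more efficiently must have a diverging critical value. We then show that such a critical value absorbs the outliers.

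A search over a single number of terms has $p\le n$, so it is always covered, whether or not the models are nested. Kang also mentions the practice of choosing the number of terms separately for each covariate. We show that (1.2) can already fail for two nested lists of terms, and that the threshold for such searches is $p\asymp n^2$. We also show that Eicker–White standard errors do not restore coverage beyond $n\log n$.

The limit theory for one specification is due to Cattaneo, Jansson, and Newey (2018). Simultaneous intervals as a remedy for selection were developed by Berk et al. (2013) for Gaussian errors, and by Armstrong and Kolesár (2018) for bandwidths. Bachoc, Preinerstorfer, and Steinberger (2020) allow non-Gaussian errors with a fixed number of models. Kuchibhotla et al. (2019) allow many models that are small relative to $n$.

The closest lower bounds concern sample means. Zhang and Wu (2017) and Kock and Preinerstorfer (2024) show that with $q$ moments, Gaussian approximation of the largest of $p$ means can fail for a fixed law at $p=n^{q/2-1+\epsilon}$. We borrow their idea of using rare large values, and the same power of $n$ appears in our table for $q\le4$. Otherwise the regression problem behaves differently. The threshold carries an exact logarithmic factor, no fixed law fails at polynomial $p$ when $q=4$, and the polynomial barrier disappears when $q>4$.

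The best upper bounds that we know for sums of independent vectors are those of Chernozhukov, Chetverikov, Kato, and Koike (2026). Given $v$, our statistics are such sums, but their envelope can have a fourth moment of order $p\wedge n$. The resulting bounds do not vanish once $p$ is of order $n$. Results for maxima of quadratic forms and *U*-statistics use exponential-type tails (Koike, 2023) or envelope moments (Imai and Koike, 2025).

Section 2 states the assumptions. Section 3 gives the coverage results and Section 4 the lower bounds. Section 5 treats two lists of terms, and Section 6 concludes. All proofs are in Appendix A.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The coordinate vectors are $\mathbf e_i$. The standard normal distribution function and density are $\Phi$ and $\phi$. Positive constants $c,C$ may change from line to line, and depend only on $\alpha\in(0,1)$ and the constants in the assumptions.

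## 2 Setup

We condition on $x_1,\dots,x_n$ throughout. Let $Y,W,g,h,v,\varepsilon$ be the $n$-vectors formed from (1.1). Specification $k$ uses controls, determined by $x_1,\dots,x_n$, that span a space of dimension $K_k$. Let $M_k$ be the orthogonal projection onto the complement of that space. Then $\hat\theta_k=W'M_kY/W'M_kW$. Put $\hat\Gamma_k=W'M_kW/n$ and
$$\Gamma_k=\frac1n\sum_iM_{k,ii}Ev_i^2,\qquad \Omega_{kl}=\frac1n\sum_{i,j}M_{k,ij}M_{l,ij}E[v_i^2\varepsilon_j^2],$$
$$V_k=\Omega_{kk}/\Gamma_k^2,\qquad \Sigma_{kl}=\Omega_{kl}/(\Omega_{kk}\Omega_{ll})^{1/2}.$$
Given an estimator $\hat\Sigma$, the critical value $\hat c_{1-\alpha}$ in (1.2) is the $1-\alpha$ quantile of $\|N(0,\hat\Sigma)\|_\infty$.

Every selection rule has coverage at least $\mathrm{CP}_n$. Equality holds for a researcher who tests the true value and reports the most significant result.

**Assumption 2.1** (Errors). The pairs $(v_i,\varepsilon_i)$ are independent, with $Ev_i=0$ and $E[\varepsilon_i|v_i]=0$. For some $q_v,q_\varepsilon\in(2,\infty)$ and $c_0,C_0>0$,
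$$Ev_i^2\ge c_0,\quad E[\varepsilon_i^2|v_i]\ge c_0,\quad E|v_i|^{q_v}\le C_0,\quad E[|\varepsilon_i|^{q_\varepsilon}|v_i]\le C_0 .$$

**Assumption 2.2** (Candidate set).

(i) $\max_kK_k\le\overline K$, where $1\le\overline K\le(1-c_0)n$, and $\log p\le n^{o(1)}$.

(ii) For some $\delta>0$ and all $k$, each of the following is at most $C_0n^{1/2-\delta}$:
$$\|M_kg\|,\quad\|M_kh\|,\quad|h'M_kg|,\quad n^{1/q_v}\|M_kg\|_\infty,\quad n^{1/q_\varepsilon}\|M_kh\|_\infty .$$

**Assumption 2.3** (Variance estimators). $\hat\Sigma$ is positive semidefinite, $\max_k|\hat V_k/V_k-1|=o_p(1/\log 2p)$, and $\|\hat\Sigma-\Sigma\|_\infty=o_p(1/\log^22p)$.

With $q_v=q_\varepsilon=4$, Assumption 2.1 is Kang's moment condition. Assumption 2.2(ii) replaces his undersmoothing condition by one that is uniform in $k$ and has a polynomial margin. With four moments, it holds if the in-sample root mean squared approximation errors of $g_0$ and $h_0$ are $O(n^{-1/4-\delta})$ uniformly in $k$. Assumption 2.3 uses the rates that Kang imposes for growing $p$ in nonparametric regression. Proposition 3.1 below verifies it.

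The error laws and candidate sets may change with $n$ while the constants stay fixed. Convergence along all such sequences is the same as uniform convergence. The results are stated in terms of
$$q=q_v\wedge q_\varepsilon,\qquad r=q_v\vee q_\varepsilon,\qquad\gamma=r\Big(\frac12-\frac1q\Big),\qquad p_n^*=n^\gamma\max\Big\{\log n,\frac n{\overline K}\Big\}.$$
Note that $\gamma-1$ has the sign of $1/2-1/q_v-1/q_\varepsilon$. In Kang's setting, $\gamma=1$ and $p_n^*=n\log n$ for large $n$.

## 3 Inference with a Growing Candidate Set

**Theorem 3.1.** *Under Assumptions 2.1–2.3, $\mathrm{CP}_n\to1-\alpha$ in each of the following cases:*

*(a) $\gamma\le1$ and $p=o(p_n^*)$;*

*(b) $\gamma>1$;*

*(c) $\gamma=1$, $p=n^{O(1)}$, and $\|v\|_\infty=o_p(n^{1/q_v})$.*

With four moments, part (a) allows one specification for every $K\le(1-c_0)n$. This includes splines whose knots all move when $K$ changes.

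Part (c) covers i.i.d. sampling from a fixed law. In that case $n^{-1/q_v}\|v\|_\infty\to0$ almost surely by the Borel–Cantelli lemma, so the last condition holds for almost every sequence of covariates.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, Assumption 2.3 holds in both of the following cases.*

*(i) $E[\varepsilon_i^2|v_i]=\sigma^2$ for all $i$, $\hat\Sigma$ is the correlation matrix of $(W'M_kM_lW)_{k,l}$, and*
$$\hat V_k=\frac{\|M_k(Y-W\hat\theta_k)\|^2}{(n-K_k-1)\hat\Gamma_k}.$$

*(ii) $p=n^{O(1)}$, and pilot residuals satisfy $\|\tilde\varepsilon-\varepsilon\|=O_p(n^{1/2-a})$ for some $a>0$. Here $\hat V_k=\hat\Omega_{kk}/\hat\Gamma_k^2$ and $\hat\Sigma$ is the correlation matrix of*
$$\hat\Omega_{kl}=\frac1n\sum_j(M_kW)_j(M_lW)_j\,(\tilde\varepsilon_j^2\wedge R_n^2),\qquad R_n=e^{\sqrt{\log n}}.$$

Part (ii) allows heteroskedasticity. The pilot residuals can come from any one specification that satisfies Assumption 2.2 and has $O(n^{1-\delta})$ terms.

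## 4 Lower Bounds

Call a design *simple* if it has the following properties.

- There is no approximation error: $g=h=0$.
- The vectors $v$ and $\varepsilon$ are independent. Each has i.i.d. symmetric entries with variance at least one.
- Leverage is bounded: $M_{k,ii}\ge1/2$ for all $k$ and $i$.

The next two theorems hold for every variance estimator that satisfies Assumption 2.3. This includes the true $V_k$ and $\Sigma$, and the classical estimators of Proposition 3.1(i). In both theorems, $\overline K$ is any sequence allowed by Assumption 2.2(i).

**Theorem 4.1.** *Let $\gamma\le1$ and $\rho,\beta>0$. There are simple designs satisfying Assumptions 2.1 and 2.2, with $C_0$ depending on $\rho$ and $\beta$ but not on $n$, such that $p\le\rho\,p_n^*$ for large $n$ and*
$$\limsup_{n\to\infty}\mathrm{CP}_n\le\beta .$$

Thus $o(p_n^*)$ in Theorem 3.1(a) cannot be replaced by any multiple of $p_n^*$, however small. The next theorem uses a law that does not depend on $n$.

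**Theorem 4.2.** *Let $p_n\ge1$, and suppose that either*

*(i) $\gamma=1$, $\overline K\to\infty$, and $\limsup\log p_n/\log n=\infty$; or*

*(ii) $\gamma<1$ and $\limsup p_n/p_n^*=\infty$.*

*Then there are simple designs with one fixed error law, satisfying Assumptions 2.1 and 2.2, such that $p\le p_n$ and $\liminf_{n}\mathrm{CP}_n=0$.*

**Remark 4.1** (The controls). Every control in these examples is a dummy for a cell of two observations. One may take $x_i$ uniform on $[0,1]$ and define the cells by ranks. At most $n/\log n$ dummies are needed. To obtain $K_k/n\to1/4$, run the construction on half of the sample and add the same $\lfloor n/4\rfloor$ pair dummies on the other half to every specification. Only constants in the proofs change.

For means with independent coordinates, self-normalization removes polynomial barriers on $p$ under three moments (Jing, Shao, and Wang, 2003). One might hope for the same from the Eicker–White formula
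$$\hat\Omega_{kl}=\frac1n\sum_j\hat v_{kj}\hat\varepsilon_{kj}\hat v_{lj}\hat\varepsilon_{lj},\qquad\hat v_k=M_kW,\quad\hat\varepsilon_k=M_k(Y-W\hat\theta_k). \tag{4.1}$$
This estimator reacts to outliers and need not satisfy Assumption 2.3. Coverage can nevertheless fall below the nominal level.

**Proposition 4.1.** *Let $q_v=q_\varepsilon=4$ and $p_n/(n\log n)\to\infty$. Let $\hat V_k=\hat\Omega_{kk}/\hat\Gamma_k^2$, and let $\hat\Sigma$ be the correlation matrix of (4.1). There are designs satisfying Assumptions 2.1 and 2.2, with $g=h=0$, $\overline K=o(n/\log n)$ and $p\le p_n$, such that $\lim_n\mathrm{CP}_n<1-\alpha$.*

The loss of coverage in this example is small, unlike the loss in Theorems 4.1 and 4.2.

## 5 Extension: Two Lists of Series Terms

Suppose that there are two ordered lists of terms, of lengths $H_1,H_2\le n$, as in an additive model with two covariates. Specification $(a,b)$ contains a common baseline, the first $a$ terms of one list and the first $b$ terms of the other. The researcher searches over all $0\le a\le H_1$ and $0\le b\le H_2$. Neighboring specifications now differ by one term, which raises the threshold.

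**Theorem 5.1.** *Let $q_v=q_\varepsilon=4$.*

*(i) Under Assumptions 2.1–2.3, if $H_1H_2=o(n^2)$, then $\mathrm{CP}_n\to1-\alpha$.*

*(ii) For all $\kappa,\beta\in(0,1)$, there are simple two-list designs with $H_1=H_2\le\kappa n$ that satisfy Assumptions 2.1 and 2.2, with $C_0$ depending on $\kappa$ and $\beta$, and have $\limsup_n\mathrm{CP}_n\le\beta$ under Assumption 2.3.*

The lists in part (ii) are nearly collinear. Kang's assumptions for the partially linear model do not restrict this. We do not claim that standard bases fail.

## 6 Conclusion

Under four moments and Assumptions 2.2 and 2.3, with model sizes up to a fixed fraction of $n$, Gaussian critical values handle $o(n\log n)$ specifications uniformly over error laws. For a fixed law they handle polynomially many. Neither range can be enlarged without restricting the candidate set.

We have not determined the superpolynomial threshold when $\gamma>1$, or the behavior of fixed laws at $p\asymp p_n^*$ when $\gamma<1$. We also leave open the range in which the untruncated estimator (4.1) is valid.

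## Appendix A Proofs

### A.1 Preliminaries and Useful Lemmas

Throughout, $n$ is large and $\Lambda=\log(pn)=n^{o(1)}$. We use textbook inequalities as in Boucheron, Lugosi, and Massart (2013), together with the following results.

**(F1)** (Chernozhukov, Chetverikov, and Kato, 2017, Proposition 2.1.) Let $X_1,\dots,X_n\in\mathbb R^p$ be independent and centered, with $\|X_j\|_\infty\le R$. Suppose that the coordinates of their sum have variances in $[1/2,2]$. Then the probabilities of any rectangle under the sum and under the centered Gaussian law with the same covariance differ by at most $C(R^2\Lambda^7)^{1/6}$.

**(F2)** (Same paper, proof of Theorem 4.1; sharpened in Chernozhukov et al., 2022.) Consider two centered Gaussian vectors in $\mathbb R^p$, one with unit variances, whose covariance matrices differ entrywise by at most $\Delta$. Their rectangle probabilities differ by at most $C(\Delta\log^22p)^{1/3}$.

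**(F3)** (Fuk–Nagaev; see Nagaev, 1979.) For independent centered $\xi_j$ and $r\ge2$,
$$P\Big(\Big|\sum\xi_j\Big|>t\Big)\le C_rt^{-r}\sum E|\xi_j|^r+2\exp\Big(-c_rt^2\Big/\sum E\xi_j^2\Big).$$

**(F4)** (Bennett.) If also $|\xi_j|\le R$ and $\sum E\xi_j^2\le s^2$, then $P(|\sum\xi_j|>\lambda R)\le2\{es^2/(\lambda R^2)\}^\lambda$.

**(F5)** (Boucheron et al., 2005, Theorem 2.) Let $F$ be a function of independent variables, and let $F^{(i)}$ be its value after the $i$th is resampled. For $m\ge2$,
$$\|F-EF\|_{L^m}\le C\sqrt m\,\Big\|\sum_i(F-F^{(i)})^2\Big\|_{L^{m/2}}^{1/2}.$$

Assumptions 2.1 and 2.2 are in force from now on. They imply that $\Gamma_k$, $\Omega_{kk}$ and $\sigma_{ij}^2\equiv E[v_i^2\varepsilon_j^2]$ lie in $[c,C]$. Define
$$A_k=\frac{M_k}{(n\Omega_{kk})^{1/2}},\qquad T_k=v'A_k\varepsilon,\qquad Z_k=\sum_{i,j}A_{k,ij}\sigma_{ij}G_{ij},$$
where the $G_{ij}$ are i.i.d. $N(0,1)$ and independent of the data. The products $v_i\varepsilon_j$ are uncorrelated, so both $T$ and $Z$ have covariance $\Sigma$. Let $c^*$ be the $1-\alpha$ quantile of $\|Z\|_\infty$, and let $d(k,l)=\|Z_k-Z_l\|_{L^2}$.

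The matrix $A_k$ is $M_k$ normalized in the $\sigma_{ij}$-weighted Frobenius norm. In any norm, the distance between $x/\|x\|$ and $y/\|y\|$ is at most $2\|x-y\|/\|x\|$. Hence
$$\|A_k\|\le Cn^{-1/2},\qquad c\|A_k-A_l\|_F\le d(k,l)\le Cn^{-1/2}\|M_k-M_l\|_F. \tag{A.1}$$
Also $\|M_k-M_l\|_F^2\le K_k+K_l$, and $\|M_k-M_l\|_F^2=|K_k-K_l|$ for nested models.

We next separate the large errors. Let $\tau=n^{1/4-1/(2q_v)}$, and let $\mathcal G$ be generated by $v$ and all the variables $\varepsilon_i1\{|\varepsilon_i|>\tau\}$. Put
$$\eta_i=E[\varepsilon_i|\mathcal G],\qquad\bar\varepsilon_i=\varepsilon_i-\eta_i,\qquad J_k=v'A_k\eta .$$
If $|\varepsilon_i|>\tau$, then $\eta_i=\varepsilon_i$. Otherwise $\eta_i=E[\varepsilon_i|v_i,|\varepsilon_i|\le\tau]$, which is at most $2C_0\tau^{1-q_\varepsilon}$ in absolute value. Given $v$, the $\eta_i$ are therefore independent and centered, with
$$E[\eta_i^2|v]\le Cn^{-c},\qquad E[|\eta_i|^{q_\varepsilon}|v]\le C_0. \tag{A.2}$$
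Given $\mathcal G$, the $\bar\varepsilon_i$ are independent, centered and bounded by $2\tau$. The conditional variance of $\bar\varepsilon_i$ is at most $C$ and depends only on observation $i$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with $E\xi_i^2\le s^2$ and $E|\xi_i|^m\le C_0$ for some $m>2$. Given at most $pn$ vectors $a$, with probability at least $1-C/\Lambda$ they all satisfy*
$$|a'\xi|\le(s\|a\|+n^{1/m}\|a\|_\infty)\Lambda^3.$$

*Proof.* Truncate at $R=n^{1/m}\Lambda$. This changes $\xi$ with probability at most $C_0\Lambda^{-m}$. The truncated sum has absolute mean at most $n\|a\|_\infty C_0R^{1-m}\le C_0n^{1/m}\|a\|_\infty$. By Bernstein's inequality, it is within $C(s\|a\|\sqrt\Lambda+R\|a\|_\infty\Lambda)$ of its mean, except with probability $2(pn)^{-2}$. A union bound finishes the proof. ∎

In particular, with probability tending to one,
$$\max_k\|A_kv\|_\infty\le Cn^{1/q_v-1/2}\Lambda^3. \tag{A.3}$$

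**Lemma 2.** *Let the pairs $(\xi_i,s_i)$ be independent, with $E\xi_i=0$, $E|\xi_i|^q\le C$ and $0\le s_i\le1$. Put $F_{kl}(\xi,s)=n^{-1}\sum_j(M_k\xi)_j(M_l\xi)_js_j$. Then $\max_{k,l}|F_{kl}-EF_{kl}|=O_p(n^{-c})$.*

*Proof.* Let $\bar\xi$ be $\xi$ truncated at $R=n^{1/8}$ and centered. Replacing $\xi$ by $\bar\xi$ changes every $F_{kl}$ by at most $n^{-1}\|\xi-\bar\xi\|(\|\xi\|+\|\bar\xi\|)$. The expectation of this bound is at most $CR^{1-q/2}$.

It remains to treat $F=n^{-1}\bar\xi'Q\bar\xi$, where $Q=M_k\,\mathrm{diag}(s)M_l$ has norm at most one. Resampling first $\bar\xi_i$ and then $s_i$ gives
$$n|F-F^{(i)}|\le2R|((Q+Q')\bar\xi)_i|+4R^2+(|(M_k\bar\xi)_i|+2R)(|(M_l\bar\xi)_i|+2R).$$
We have $\|\bar\xi\|^2\le4nR^2$, and $\|(M_k\bar\xi)_i\|_{L^{2m}}\le CR\sqrt m$ by Hoeffding's inequality. So (F5) yields $\|F-EF\|_{L^m}\le Cm^{3/2}R^2n^{-1/2}$. With $m=2\Lambda$, the expected maximum over $k,l$ is at most $C\Lambda^{3/2}n^{-1/4}$. ∎

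The next lemma uses the standard device of conditioning on a common factor.

**Lemma 3.** *For all $z\in\mathbb R^p$, $t\in\mathbb R$ and $u>0$, $P(|\,\|Z+z\|_\infty-t|\le u)\le Cu$.*

*Proof.* Let $Z_0=n^{-1/2}\sum_iG_{ii}$. Then $\lambda_k\equiv EZ_kZ_0\ge c\,\mathrm{tr}(M_k)/n\ge c$. Condition on $(Z_k-\lambda_kZ_0)_k$, which is independent of $Z_0$. Both $\max_k(Z_k+z_k)$ and $\max_k(-Z_k-z_k)$ are then monotone in $Z_0$, with absolute slope at least $c$. Each lies in $[t-u,t+u]$ with probability at most $Cu$. ∎

**Lemma 4.** *Under Assumption 2.3,*
$$\mathrm{CP}_n=P(\|T\|_\infty\le c^*)+o(1)=P(\|Z+J\|_\infty\le c^*)+o(1).$$

*Proof. Step 1: Gaussian approximation.* Given $\mathcal G$, the vector $J$ is fixed and $T_k-J_k=\sum_j(A_kv)_j\bar\varepsilon_j$ is a sum of independent centered terms. On the event (A.3), these terms are bounded by $C\Lambda^3/\tau$.

By Lemma 2, the conditional covariance matrix of $T-J$ is entrywise within $O_p(n^{-c})$ of its expectation, which is $\Sigma-EJJ'$. By (A.2), $EJ_k^2\le Cn^{-c}$. Apply (F1) and (F2) conditionally to the rectangle $[-t,t]^p-J$, and then take expectations. This gives
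$$\sup_t|P(\|T\|_\infty\le t)-P(\|Z+J\|_\infty\le t)|\to0. \tag{A.4}$$

*Step 2: the critical value.* Fix a small $u>0$. By (F2), with probability tending to one, $\hat c_{1-\alpha}$ lies between the $1-\alpha-u$ and $1-\alpha+u$ quantiles of $\|Z\|_\infty$. Since $\|Z\|_\infty$ is a 1-Lipschitz function of $G$, Gaussian isoperimetry bounds the distance between these quantiles by $\Phi^{-1}(1-\alpha+u)-\Phi^{-1}(1-\alpha-u)$. Thus $\hat c_{1-\alpha}=c^*+o_p(1)$.

*Step 3: the remainder.* The $k$th interval contains $\theta_0$ exactly when
$$|T_k+v'A_kg+h'A_k\varepsilon+h'A_kg|\le\hat c_{1-\alpha}(\hat\Gamma_k/\Gamma_k)(\hat V_k/V_k)^{1/2}.$$
By Lemma 1 and Assumption 2.2(ii), the three terms added to $T_k$ are $O_p(n^{-c})$ uniformly in $k$. By Lemma 2 and the same assumption, so is $\hat\Gamma_k-\Gamma_k$. As $c^*\le C\sqrt{\log2p}$, the right side is $c^*+o_p(1)$ uniformly in $k$. The claim follows from (A.4) and Lemma 3. ∎

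The last ingredient of the upper bound is a tail estimate that is proportional to the squared distance between specifications. For fixed $L\ge1$, let
$$\mathcal E_L=\{\|v\|_\infty\vee\|\eta\|_\infty\le Ln^{1/q},\ \|v\|^2\le Ln\}.$$
Markov's inequality gives $P(\mathcal E_L)\ge1-C/L$.

**Lemma 5.** *For every nonrandom symmetric $B$ with $\|B\|\le Cn^{-1/2}$ and every $t\ge\log^{-3}n$,*
$$P(|v'B\eta|>t,\ \mathcal E_L)\le C_Lt^{-r}n^{-\gamma}\|B\|_F^2+n^{-10}.$$

*Proof.* Put $R=Ln^{1/q}$, $u=Bv$ and $\mathcal V=\{\|v\|_\infty\le R,\ \|v\|^2\le Ln\}$. On $\mathcal V$ we have $\|u\|\le C_L$. Let $\tilde\eta_j$ be $\eta_j1\{|\eta_j|\le R\}$ centered given $v$. The centering constants are at most $CR^{1-q}$ in absolute value. So on $\mathcal E_L$,
$$|u'\eta-u'\tilde\eta|\le C_L\sqrt n\,R^{1-q}\le C_Ln^{1/q-1/2}\le t/2 .$$

Apply (F3) to $u'\tilde\eta$ given $v$, on $\mathcal V$. By (A.2), the variance is at most $C_Ln^{-c}$, so the exponential term is below $n^{-10}$. The polynomial term is at most $Ct^{-r}R^{r-q_\varepsilon}\sum_j|u_j|^r$.

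On $\mathcal V$, $u_j=\sum_iB_{ji}v_i1\{|v_i|\le R\}$. Let $B_j$ be the $j$th row of $B$. This sum has absolute mean at most $C\|B_j\|\sqrt nR^{1-q}\le C\|B_j\|$. The Marcinkiewicz–Zygmund inequality then gives $E[|u_j|^r1_{\mathcal V}]\le CR^{r-q_v}\|B_j\|^r$. Finally, $q_v+q_\varepsilon=q+r$, so
$$R^{2r-q_v-q_\varepsilon}\sum_j\|B_j\|^r\le R^{r-q}\|B\|^{r-2}\|B\|_F^2\le C_Ln^{r/q-r/2}\|B\|_F^2=C_Ln^{-\gamma}\|B\|_F^2 .\qquad∎$$

For the lower bounds, fix $\mu,\nu>1$. Call $v_i$ an *outlier* if $|v_i|=\mu$, and call $\varepsilon_j$ one if $|\varepsilon_j|=\nu$. An *inspection* examines variables one at a time, possibly adaptively. It records only whether each is an outlier and, if so, its sign.

**Lemma 6.** *In a simple design the following hold.*

*(i) $d(k,l)\le3n^{-1/2}\|M_k-M_l\|_F$. If all $K_k\le K$, then $c^*\le\alpha^{-1}\{1+6(K\log(2p)/n)^{1/2}\}$.*

*(ii) Suppose that both outlier probabilities are at most $1/2$. Let an inspection find the outliers $(v_i)_{i\in I}$ and $(\varepsilon_j)_{j\in I'}$, and let $k$ be a function of its record. Given the record, the second moment of*
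$$T_k-\sum_{i\in I,\,j\in I'}A_{k,ij}v_i\varepsilon_j$$
*is at most $4+4(|I|\mu^2+|I'|\nu^2)/n$.*

*Proof.* With $\sigma_v^2,\sigma_\varepsilon^2$ the error variances, $A_k=M_k/(\sigma_v\sigma_\varepsilon\sqrt{n-K_k})$ and $n-K_k\ge n/2$. The argument for (A.1) gives the bound on $d$. The bound on $c^*$ follows from Markov's inequality and $E\|Z\|_\infty\le1+\max_kd(k,1)\sqrt{2\log2p}$.

For (ii), each value of the record is a product event. Given the record, the variables other than the outliers found are independent and symmetric, and their second moments have at most doubled. Split the displayed difference into the terms with $i\notin I,j\notin I'$, those with $i\in I,j\notin I'$, and those with $i\notin I,j\in I'$. The three parts are uncorrelated. Their second moments are at most $4$, $4|I|\mu^2/n$ and $4|I'|\nu^2/n$. ∎

### A.2 Proofs of the Main Results

#### A.2.1 Proof of Theorem 3.1

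By Lemmas 3 and 4, it suffices to show
$$\|Z+J\|_\infty-\|Z\|_\infty=o_p(1). \tag{A.5}$$
This holds in particular if $\|J\|_\infty=o_p(1)$.

*Part (a).* Here $p\le n^2$. We may work on $\mathcal E_L$ and let $L\to\infty$ at the end. By passing to subsequences, we may assume that either $p\overline K=o(n^{1+\gamma})$ or $\rho_n\equiv p/(n^\gamma\log n)\to0$.

In the first case, (A.1) gives $\|A_k-A_1\|_F^2\le C\overline K/n$. Apply Lemma 5 to $A_1$ and to each $A_k-A_1$. A union bound gives $\|J\|_\infty=o_p(1)$.

In the second case, let $\omega=E\|Z\|_\infty$, so that $c\le\omega\le C\sqrt{\log n}$. Sudakov's inequality says that any set $\mathcal N$ of indices at pairwise $d$-distance more than $\epsilon$ satisfies $\epsilon^2\log|\mathcal N|\le C_1\omega^2$, with $C_1$ absolute. Take a maximal such set with $\epsilon^2=2C_1\omega^2/(\gamma\log n)$. Then $|\mathcal N|\le n^{\gamma/2}$. By maximality and (A.1), each $k$ has some $\pi(k)\in\mathcal N$ with
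$$\|A_k-A_{\pi(k)}\|_F^2\le C\omega^2/\log n .$$

Let $\mathcal E=\mathcal E_L\cap\{\max_{k\in\mathcal N}|J_k|\le\log^{-2}n\}$. Lemma 5 shows that
$$P(\mathcal E_L\setminus\mathcal E)\le C_Ln^{-\gamma/2}\log^{2r}n+o(1)\to0.$$
Applying Lemma 5 to each $A_k-A_{\pi(k)}$ gives, for $t\ge2\log^{-2}n$,
$$E\big[\#\{k:|J_k|>t\}\,1_{\mathcal E}\big]\le C_L\rho_n\omega^2t^{-r}+n^{-8}. \tag{A.6}$$
If $\omega$ is bounded, (A.6) yields $\|J\|_\infty=o_p(1)$.

Otherwise we may assume $\omega\to\infty$. Let $\mathcal S=\{k:|J_k|>1/\omega\}$. On $\mathcal E$, each of the following fails with probability $o(1)$.

- $\|J\|_\infty\le\omega/4$. This follows from (A.6), because $r>2$.
- $|Z_k|\le\omega/4$ for all $k\in\mathcal S$. Since $Z$ is independent of the data, (A.6) bounds the failure probability by $(C_L\rho_n\omega^{r+2}+n^{-8})\cdot2e^{-\omega^2/32}$.
- $\|Z\|_\infty\ge3\omega/4$. This is Gaussian concentration.

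When all three hold, $|Z_k|$ and $|Z_k+J_k|$ are at most $\omega/2$ on $\mathcal S$, so both maxima in (A.5) are attained outside $\mathcal S$. They therefore differ by at most $1/\omega$, which proves (A.5).

*Part (b).* Apply Lemma 1 to $\eta$ given $v$. By (A.2) and (A.3),
$$\|J\|_\infty=O_p\big(n^{-c}\Lambda^3+n^{1/q_v+1/q_\varepsilon-1/2}\Lambda^6\big)=o_p(1).$$

*Part (c).* Fix $u\in(0,1)$ and $L\ge1$. Truncating $v$ at $un^{1/q_v}$ changes it with probability $o(1)$. After truncation, $(M_kv)_j$ has mean $o(1)$, variance at most $C$, and centered summands bounded by $2un^{1/q_v}$. Since $p=n^{O(1)}$, (F4) with a large constant $\lambda$ gives
$$\max_k\|M_kv\|_\infty\le3\lambda un^{1/q_v}$$
with probability tending to one. The constant $\lambda$ does not depend on $u$ or $L$.

Condition on such a $v$ with $\|v\|^2\le Ln$, and truncate $\eta$ at $Ln^{1/q_\varepsilon}$. These restrictions cost probability at most $C/L$. After truncation, $J_k$ has mean $o(1)$ and variance at most $CLn^{-c}$. Because $1/q_v+1/q_\varepsilon=1/2$, its centered summands are bounded by $C\lambda uL$. If $\lambda$ was chosen large enough, (F4) gives $\|J\|_\infty\le C\lambda^2uL$ with probability at least $1-C/L-o(1)$. Let $u\to0$ and then $L\to\infty$. ∎

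#### A.2.2 Proof of Proposition 3.1

All orders below are uniform in $k$ and $l$.

(i) Here $\Omega_{kl}=\sigma^2E[v'M_kM_lv]/n$ and $V_k=\sigma^2/\Gamma_k$. Lemma 2 and Assumption 2.2 give $W'M_kM_lW/n=\Omega_{kl}/\sigma^2+O_p(n^{-c})$. Lemma 2 applied to $v\pm\varepsilon$ gives $v'M_k\varepsilon/n=O_p(n^{-c})$, and hence $\hat\theta_k-\theta_0=O_p(n^{-c})$. The residual vector is thus within $O_p(n^{1/2-c})$ of $M_k\varepsilon$. Finally, Lemma 2 gives $\|M_k\varepsilon\|^2/(n-K_k)=\sigma^2+O_p(n^{-c})$.

(ii) Put $\hat s_j=\tilde\varepsilon_j^2\wedge R_n^2$ and $s_j=\varepsilon_j^2\wedge R_n^2$, so that $\hat\Omega_{kl}=F_{kl}(W,\hat s)$. Let $\bar v$ be $v$ truncated at $n^{a/4}$ and centered. By Cauchy–Schwarz, both $F_{kl}(W,\hat s)-F_{kl}(\bar v,\hat s)$ and $F_{kl}(v,s)-F_{kl}(\bar v,s)$ are $O_p(R_n^2n^{-c})$. By Hoeffding's inequality,
$$|F_{kl}(\bar v,\hat s)-F_{kl}(\bar v,s)|\le\max_k\|M_k\bar v\|_\infty^2\cdot2R_nn^{-1/2}\|\tilde\varepsilon-\varepsilon\|=O_p(R_n\Lambda n^{-a/2}).$$
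Lemma 2 gives $F_{kl}(v,s)=EF_{kl}(v,s)+O_p(R_n^2n^{-c})$. This expectation equals $n^{-1}\sum_{i,j}M_{k,ij}M_{l,ij}E[v_i^2s_j]$, which is within $CR_n^{2-q_\varepsilon}$ of $\Omega_{kl}$. Each of these errors is smaller than every negative power of $\log n$, as is $\hat\Gamma_k-\Gamma_k$. ∎

#### A.2.3 Proof of Theorem 4.1

In a simple design, $v$ and $\varepsilon$ enter $T$ symmetrically, so assume $q_v=q$ and $q_\varepsilon=r$. We may also assume $\rho\le1/4$.

*The candidate set.* Let $K=\overline K\wedge\lfloor n/\log n\rfloor$ and $m=K\lfloor n/(2K)\rfloor$, so that $n/4\le m\le n/2$. Call observations $1,\dots,m$ *left* and $m+1,\dots,2m$ *right*. For $D\le m$, take $D$ different cyclic shifts of a perfect matching between the two sides. Cut each into $m/K$ matchings with $K$ edges. Each of these defines a specification, with the control $\mathbf e_i+\mathbf e_j$ for every edge $(i,j)$.

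Then $M_{k,ij}=-1/2$ on the edges of specification $k$, and $M_{k,ii}\ge1/2$. Every left observation has $D$ neighbors in the union of the matchings. Moreover,
$$p=Dm/K\le Dn^{-\gamma}p_n^*,\qquad p\le n^2. \tag{A.7}$$
By Lemma 6(i), $c^*\le C_\alpha$, a constant that depends only on $\alpha$. Take $D=\lfloor\rho n^\gamma\rfloor$, so that $p\le\rho p_n^*$.

*The laws.* Fix $L>2C_\alpha$. Let $|v_i|=\mu=Ln^{1/q}$ with probability $L/n$, and let $|\varepsilon_j|=\nu=n^{1/2-1/q}$ with probability $Ln^{-\gamma}$. Otherwise the absolute values are one. All signs are fair and independent. Then $E|v_i|^q\le1+L^{q+1}$ and $E|\varepsilon_j|^r\le1+L$, and both variances tend to one.

*The search.* Inspect the left $v_i$ until an outlier is found. Then inspect $\varepsilon_j$ at the neighbors of that observation until an outlier is found. This fails with probability at most $e^{-L/4}+e^{-\rho L}+o(1)$. If it succeeds, choose the specification that contains the edge $(i,j)$. For that specification, $|A_{k,ij}v_i\varepsilon_j|=L/2+o(1)$.

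Since $\mu^2+\nu^2=o(n)$, Lemma 4, Lemma 6(ii) and Chebyshev's inequality give
$$\limsup_n\mathrm{CP}_n\le e^{-L/4}+e^{-\rho L}+\frac4{(L/2-C_\alpha)^2}.$$
This is below $\beta$ for large $L$. ∎

#### A.2.4 Proof of Theorem 4.2

We choose sample sizes $n_1<n_2<\cdots$ and symmetric laws with $P(|v|=\mu_l)=\pi_l$ and $P(|\varepsilon|=\nu_l)=\pi_l'$. The remaining mass is put on $\pm1$. At step $l$, write $n=n_l$. In both parts, $n$ is taken so large that:

- $\mu_l$ and $\nu_l$ exceed one and all earlier values;
- $\pi_l,\pi_l'\le2^{-l-1}$;
- $l^4(\mu_l^2+\nu_l^2)\le n$.

Outliers at $n_l$ are defined by $\mu_l$ and $\nu_l$. At all other sample sizes we use a single specification.

(i) Put
$$s=l^4,\qquad\pi_l=\pi_l'=8s/n,\qquad\mu_l=(n/l^6)^{1/q_v},\qquad\nu_l=(n/l^6)^{1/q_\varepsilon}.$$
Then $\pi_l\mu_l^{q_v}=\pi_l'\nu_l^{q_\varepsilon}=8/l^2$, so the required moments are finite. By hypothesis, $n$ can also be chosen so that $s\le\overline K\wedge\log n$ and $n^{2s}\le p_n$. Use the pair dummies of all matchings with $s$ edges. There are at most $n^{2s}$ such matchings, so Assumption 2.2 holds and $c^*$ is bounded by Lemma 6(i).

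Inspect $v$ on the first half of the sample and $\varepsilon$ on the second, each until $2s$ outliers are found. Each half contains a binomial number of outliers with mean about $4s$, so this succeeds with probability tending to one. Among the outliers found, choose $s$ of the $v_i$ with a common sign and $s$ of the $\varepsilon_j$ with a common sign, and match them. Since $\mu_l\nu_l=\sqrt n/l^3$, this specification has
$$\Big|\sum_{i\in I,\,j\in I'}A_{k,ij}v_i\varepsilon_j\Big|\ge\frac{s\mu_l\nu_l}{2\sigma_v\sigma_\varepsilon\sqrt n}=\frac l{2\sigma_v\sigma_\varepsilon}\to\infty .$$
By Lemma 6(ii), the rest of $T_k$ is bounded in probability. Lemma 4 gives $\mathrm{CP}_{n_l}\to0$.

(ii) Assume again that $q_v=q$, and put
$$\pi_l=l/n,\qquad\mu_l=(n/l^3)^{1/q},\qquad\nu_l=l\sqrt n/\mu_l,\qquad\pi_l'=l^{-2}\nu_l^{-r}.$$
Then $\pi_l\mu_l^q=\pi_l'\nu_l^r=l^{-2}$, so the required moments are finite. Use the candidate set of Section A.2.3 with $D=\lceil l/\pi_l'\rceil$. Here $D\le C_ln^\gamma$, with $C_l$ free of $n$. Since $\gamma<1$ and $\limsup p_n/p_n^*=\infty$, (A.7) lets us choose $n$ with $D\le m$ and $p\le p_n$.

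The inspection of Section A.2.3 now fails with probability at most $e^{-l/4}+e^{-l}$. When it succeeds, $|A_{k,ij}v_i\varepsilon_j|\ge l/(2\sigma_v\sigma_\varepsilon)$. We conclude as in (i). ∎

#### A.2.5 Proof of Proposition 4.1

Use the matchings of Section A.2.3 with $K=\lceil n^2/p_n\rceil=o(n/\log n)$ and $D=m$. Then $p=m^2/K\le p_n$, and each left–right pair lies in exactly one matching.

Fix $t,\kappa\in(0,1)$. Let all errors be independent and symmetric. The left $|v_i|$ and the right $|\varepsilon_j|$ equal $(2t)^{1/2}n^{1/4}$ with probability $\kappa/m$. In all other cases the absolute value is one. The two outlier counts $N_1,N_2$ converge to independent Poisson$(\kappa)$ variables.

Call $e=(i,j)$ an *outlier edge* if $v_i$ and $\varepsilon_j$ are both outliers, and put $\sigma_e=-\mathrm{sgn}(v_i\varepsilon_j)$. Some matching contains two outlier edges with probability at most $pK^2(\kappa/m)^4\to0$. Discard this event, and condition on the positions and signs of the outliers.

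*The limit.* We have $v'M_k\varepsilon=v'\varepsilon-\frac12\sum_{(i,j)\in k}(v_i+v_j)(\varepsilon_i+\varepsilon_j)$. Apply Hoeffding's inequality to the edges without outliers, and note that an edge with one outlier contributes $O(n^{1/4})$. Uniformly in $k$,
$$n^{-1/2}v'M_k\varepsilon=n^{-1/2}v'\varepsilon+t\sigma_e1\{e\in k\}+o_p(1),$$
where $e$ is the outlier edge of $k$, if it has one. In particular, $\max_k|\hat\theta_k-\theta_0|=O_p(n^{-1/2})$.

Let $\psi_k=n^{-1/2}(\hat v_{kj}\hat\varepsilon_{kj})_j$ and $\psi_0=n^{-1/2}(v_j\varepsilon_j)_j$. At both ends of an edge $(i,j)$, the entrywise product of $M_kv$ and $M_k\varepsilon$ equals $(v_i-v_j)(\varepsilon_i-\varepsilon_j)/4$. Hence
$$\psi_k=\psi_0+\tfrac12t\sigma_e(\mathbf e_i+\mathbf e_j)1\{e\in k\}+b_k,\qquad\max_k\|b_k\|^2=O_p(K/n+n^{-1/2}).$$
Also $\|\psi_0\|\to1$ and $\|\psi_0\|_\infty\to0$.

The *t*-statistics are $n^{-1/2}v'M_k\varepsilon/\|\psi_k\|$. The simulated statistics can be written as $\psi_k'G/\|\psi_k\|$ with $G\sim N(0,I_n)$, and $\max_k|b_k'G|=o_p(1)$ because $K\log p=o(n)$. For a family $U=(U_e)$ indexed by the outlier edges and an independent $Z_0\sim N(0,1)$, define
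$$\Xi(U)=|Z_0|\vee\max_e\frac{|Z_0+tU_e|}{\sqrt{1+t^2/2}}.$$
Given the counts and signs, the largest absolute *t*-statistic converges in law to $\Xi(\sigma)$. The conditional law of the simulated maximum converges in probability to that of $\Xi(U^*)$, where $U_e^*=\sigma_e(G_i+G_j)/2$. Both limits have continuous distribution functions that increase strictly on $(0,\infty)$. So the conditional coverage converges to $\chi=P(\Xi(\sigma)\le c_t)$, where $c_t$ is the $1-\alpha$ quantile of $\Xi(U^*)$.

*Expansion in $t$.* Let $\Psi(U)=E[\max_e(U_e)_++\max_e(-U_e)_+]$. Given $U$, the event $\Xi(U)\le u$ is $-u_-\le Z_0\le u_+$, where
$$u_\pm=u\wedge\big\{u\sqrt{1+t^2/2}-t\max_e(\pm U_e)\big\}.$$
Its probability is therefore at least $2\Phi(u)-1-t\Psi(U)$. As $t\to0$, it equals $2\Phi(u)-1-t\phi(u)\Psi(U)+o(t)$, locally uniformly in $u>0$. Let $z=\Phi^{-1}(1-\alpha/2)$. There are three cases.

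- If $N_1N_2=0$, then $\chi=1-\alpha$.
- If $N_1=N_2=1$, then $\Psi(\sigma)=1$ and $\Psi(U^*)=\pi^{-1/2}$. So $\chi=1-\alpha-t\phi(z)(1-\pi^{-1/2})+o(t)$.
- Otherwise $N_1+N_2\ge3$, and $\chi\le2\Phi(c_t)-1\le1-\alpha+t\Psi(U^*)\le1-\alpha+t(N_1+N_2)$.

Averaging over the Poisson counts gives
$$\lim_n\mathrm{CP}_n\le1-\alpha-t\big\{\kappa^2e^{-2\kappa}\phi(z)(1-\pi^{-1/2})-C\kappa^3\big\}+o(t).$$
Choose $\kappa$ small, and then $t$ small. ∎

#### A.2.6 Proof of Theorem 5.1

(i) Let $\pi_j(a,b)$ round both indices down to multiples of $2^j$. The models $\pi_j(a,b)$ and $\pi_{j+1}(a,b)$ are nested and differ by at most $2^{j+1}$ terms. There are at most $(1+H_12^{-j})(1+H_22^{-j})$ such links.

Fix $t>0$. For $0\le j\le\log_2n$, apply Lemma 5 and (A.1) to each link, with threshold $t/(j+1)^2$. The probability that $\mathcal E_L$ holds and some link exceeds its threshold is at most
$$\frac{C_L}{t^4n^2}\sum_j(j+1)^8\big(2^j+H_1+H_2+H_1H_22^{-j}\big)+o(1)\to0 .$$
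Every chain ends at $(0,0)$, and $J_{(0,0)}=o_p(1)$. So $\|J\|_\infty=o_p(1)$, and (A.5) holds.

(ii) Let $N=\lfloor\kappa n/32\rfloor$ and $H=8N$. For $i\le2H$, put $f_i=(\mathbf e_{2i-1}+\mathbf e_{2i})/\sqrt2$. All controls will lie in the span of the $f_i$, which guarantees $M_{k,ii}\ge1/2$.

*Step 1: a monotone array of subspaces that ties $N^2$ pairs.* We define an ordered orthonormal basis of this span at each integer time $t$. For $t\le0$, order the $f_i$ so that $f_1,\dots,f_{2N}$ occupy positions $7N+2,\dots,9N+1$.

The blocks $f_1,\dots,f_N$ and $f_{N+1},\dots,f_{2N}$ now pass through each other in rounds $u=1,\dots,2N-1$. Round $u$ exchanges $f_i$ and $f_{N+j}$ for all $1\le i,j\le N$ with $j-i=u-N$. Just before the exchange, these vectors are in positions $\ell$ and $\ell+1$, where $\ell=7N+i+j\equiv u\pmod 2$. The exchange is made in two moves:

- at time $3u-2$, the two vectors become $(f_i+f_{N+j})/\sqrt2$ and $(f_i-f_{N+j})/\sqrt2$;
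- at time $3u$, they become $f_{N+j}$ and $f_i$.

Nothing changes at other times. Let $F_t(\ell)$ be the span of the first $\ell$ vectors at time $t$. Then $F_t(\ell)=F_{t-1}(\ell)$ unless $\ell\equiv t\pmod2$. It follows that
$$S_{a,b}=F_{a-b}(a+b),\qquad0\le a,b\le H,$$
has dimension $a+b$ and increases in each index.

For given $i,j\le N$, take $t=3u-2\le6N$ and $\ell\in[7N,9N]$ as above. The point $(a,b)=((\ell+t)/2,(\ell-t)/2)$ lies in the grid. The space $S_{a,b}$ is spanned by $(f_i+f_{N+j})/\sqrt2$ and by vectors supported on other observations. Its projection matrix therefore has the entry $1/4$ in position $(2i,2N+2j)$.

*Step 2: approximation by two lists.* We perturb the array one subspace at a time, as in the Bott–Samelson construction for flags. Keep $S'_{a,0}=S_{a,0}$ and $S'_{H,b}=S_{H,b}$. For $b=1,\dots,H$, and within each $b$ for $a=H,\dots,1$, choose a space $S'_{a-1,b}$ of dimension $a+b-1$ with
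$$S'_{a-1,b-1}\subset S'_{a-1,b}\subset S'_{a,b},\qquad S'_{a-1,b}\ne S'_{a,b-1}.$$
The spaces that satisfy the inclusions correspond to the lines in a plane, and this plane depends continuously on the two outer spaces. The last condition removes only one line. By induction over the finitely many choices, $S'$ can be made arbitrarily close to $S$.

By construction, $S'_{a,b}=S'_{a-1,b}+S'_{a,b-1}$ for all $a,b\ge1$. Hence $S'_{a,b}=S'_{a,0}+S'_{0,b}$. Bases adapted to the chains $(S'_{a,0})_a$ and $(S'_{0,b})_b$ therefore form two lists whose specification $(a,b)$ spans $S'_{a,b}$. Take $S'$ so close to $S$ that, for all $i,j\le N$, some $M_k$ has an entry of absolute value at least $1/5$ in position $(2i,2N+2j)$.

*Step 3: coverage.* By Lemma 6(i) and nestedness,
$$d\big((a,b),(a',b')\big)\le3\sqrt{|a-a'|/n}+3\sqrt{|b-b'|/n}.$$
The covering numbers are thus $O(\epsilon^{-4})$, with an absolute constant. Dudley's entropy bound gives $c^*\le C_\alpha$, where $C_\alpha$ depends only on $\alpha$.

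Use the laws of Section A.2.3 with $q=r=4$ and $L>5C_\alpha$. Inspect $v_{2i}$ for $i\le N$ and $\varepsilon_{2N+2j}$ for $j\le N$, each until one outlier is found. Choose the specification that ties the two observations. Lemmas 4 and 6(ii) give
$$\limsup_n\mathrm{CP}_n\le2e^{-\kappa L/32}+\frac4{(L/5-C_\alpha)^2},$$
which is below $\beta$ for large $L$. ∎
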